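\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mst}{\mu_\star}
\newcommand{\Pim}{\Pi_{\mathrm{mkv}}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\REG}{\mathtt{regret}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\loss}{\mathtt{loss}}
\newcommand{\slack}{\mathtt{slack}}
\newcommand{\Rwc}{R_{\mathrm{wc}}}
\newcommand{\qmix}{q_{\mathrm{mix}}}
\newcommand{\rh}{\hat r}

\title{Incentivized Reinforcement Learning without Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

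\begin{document}
\maketitle

\begin{abstract}
Why should anyone take advice from a platform that wants to experiment on them? Work on incentivized exploration answers by letting the platform commit to an algorithm. In reinforcement learning, each agent is also assumed to commit to a Markovian policy. We remove both commitments. We require only that the platform's statements, about its data and a private lottery, be true.

For a class of priors that includes all Beta--Dirichlet priors, the resulting game has a perfect Bayesian equilibrium whose regret is within a prior-dependent constant factor of the best regret attainable without incentive constraints. In particular, regret over $K$ episodes is $\tilde O(\sqrt K)$. When mean rewards lie on a grid, the constant in the latter bound is singly exponential in the size of the MDP. Verifiability cannot be dropped: for a prior in the same class, a platform that is free to lie has linear regret in every Nash equilibrium.
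\end{abstract}

\section{Introduction}

Why should anyone take advice from a platform that wants to experiment on them? In \emph{incentivized exploration} \citep{KMP,CH}, a principal sees the outcomes of past agents and uses this advantage to persuade new agents to explore. An agent complies because exploratory advice is rare. \citet{SS} brought this idea to reinforcement learning (RL). Their algorithm, Hidden Hallucination, shows genuine data to most agents and fabricated data to a few.

The guarantees in this literature rest on \emph{commitment}: the principal announces an algorithm and cannot depart from it. Yet an agent who sees one message has no way to detect a departure, and even a benevolent principal wants to depart. Once she is believed, she would rather explore now than wait. The RL model adds a second commitment. An agent must keep to a Markovian policy, even if the rewards he collects along the way reveal that he was shown fabricated data. \citet{SS} list both assumptions as limitations.

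We show that learning at the optimal rate needs neither assumption. It is enough that the principal cannot make false statements.

\paragraph{Problem formulation.}
There are $S$ states, $A\ge2$ actions and $H$ stages. An MDP model $\mu$ specifies an initial state distribution, a Bernoulli reward with mean $r_\mu(z)$ for each triple $z=(x,a,h)$, and a next-state distribution for each triple with $h<H$. The true model $\mst$ is drawn from a common prior.

A \emph{policy} maps each sequence of observations $(x_1,r_1,\dots,x_{h-1},r_{h-1},x_h)$ within an episode to an action. Let $\Pi$ be the finite set of policies, and let $\Pim\subset\Pi$ be the Markovian ones, which depend only on $(x_h,h)$. Let $V_\mu(\pi)$ be the expected total reward of $\pi$, and let $\OPT(\mu)=\max_{\pi\in\Pi} V_\mu(\pi)$.

There are $K$ episodes. In episode $k$, the principal knows all past trajectories. She also privately observes a fresh, payoff-irrelevant lottery number. She makes a true statement of her choice about these. A new agent sees $k$ and the statement, and plays any policy $\pi_k\in\Pi$. Each agent maximizes his own expected reward. The principal maximizes the sum of all rewards; that is, she minimizes
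\[
\REG(K)=\textstyle\sum_{k\le K}\E\left[\OPT(\mst)-V_{\mst}(\pi_k)\right].
\]
Nobody commits to anything, and the solution concept is perfect Bayesian equilibrium.

The benchmark is an ordinary RL algorithm $\alg$, which picks a Markovian policy in each episode and is always obeyed. Let $R_\mu(\alg)$ be its expected regret over $K$ episodes in model $\mu$, and let
\[
R^*(K)=\min_{\alg}\E[R_{\mst}(\alg)],\qquad \Rwc(K)=\min_{\alg}\max_\mu R_\mu(\alg).
\]
It is known that $R^*(K)\le\Rwc(K)\le\sqrt{SAH^3K}\cdot\mathrm{polylog}(SAHK)$ \citep{ZCLD}.

\paragraph{Challenges.}
It may seem that true statements give commitment for free, since the principal can say ``the announced algorithm outputs $\pi$.'' But nothing obliges her to say this. She can stay silent, reveal everything, or reveal a convenient part. Three difficulties follow.

First, exploration must be hidden among histories in which the same policy is played for its own sake. In those histories the principal has to provide cover voluntarily. With noisy rewards she may well prefer to explore something else.

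Second, disclosure games are usually solved by meeting unexpected statements with a skeptical response that no sender likes. Here, a policy that looks bad may be exactly the experiment the principal wants.

Third, future agents react to the data she will be able to show them. An equilibrium might therefore reward her for having agents play bad policies for a long time, during which she provides no cover.

\paragraph{Results and techniques.}
We consider \emph{regular} priors (Definition~\ref{def:regular}). They include independent Beta priors on rewards combined with any full-support prior on transitions, however correlated.
\begin{itemize}
\item For every regular prior there is a constant $C$ such that, for every $K$, some equilibrium has $\REG(K)\le C\cdot R^*(K)$ (Theorem~\ref{thm:main}).
\item If mean rewards lie on a grid, some equilibrium has regret $e^{\mathrm{poly}}\cdot\tilde O(\sqrt K)$. The polynomial is in $S,A,H$ and explicit parameters of the prior (Theorem~\ref{thm:grid}).
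\item If statements need not be true, there is a regular prior for which every Nash equilibrium has regret at least $K/17$ (Theorem~\ref{thm:cheap}).
\end{itemize}
We know of no earlier sublinear regret bound for a principal without commitment, even in bandits ($H=1$). The bound of \citet{SS} scales as $K^{2/3}$ and uses both commitments. They ask whether $\sqrt K$ is attainable, and whether agents can be allowed to revise their choices at each stage. For regular priors, both answers are yes.

We do not prescribe the principal's behavior. A fixed point determines it, together with the probability that the lottery lets her dictate a policy. This probability is proportional to the slack that her own behavior leaves in the agents' incentives. The core of the analysis shows that the slack cannot stay small for long at \emph{any} fixed point. It rests on an inequality (Lemma~\ref{lem:harmonic}) that limits how long future influence can induce her to sacrifice present reward.

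\paragraph{Discussion and limitations.}
We prove that a good equilibrium exists. We do not claim that all equilibria are good, or that ours is efficiently computable. The constant $C$ from our general proof is typically doubly exponential in the size of the MDP. The lottery must be outside the principal's control, and statements about it must be verifiable. Our assumptions on the prior are incomparable with those of \citet{SS}: we need no lower bound on reachability in the true MDP, but the prior must not rule out that all transitions are possible.

\paragraph{Map of the paper.}
Section~\ref{sec:eq} constructs the equilibrium, and Section~\ref{sec:analysis} bounds its regret. Section~\ref{sec:grid} improves the constant for rewards on a grid. Section~\ref{sec:cheap} proves the lower bound. One proof is deferred to Appendix~\ref{app}.

\subsection{Related Work}

Under commitment, \citet{MSS} match the regret of any bandit algorithm up to a prior-dependent factor. \citet{SeS} obtain polynomial bounds for independent arms, and \citet{HNSW} and \citet{Sel} treat structured action sets. \citet{RBR} and \citet{CCS} weaken the Bayesian assumptions. Closest in motivation is the work of \citet{IMSW}, which reduces the need for trust by showing each agent a subhistory chosen in advance. Their principal is still bound to her disclosure rule. Revealing everything leads to linear regret \citep{BHSS}, even when each agent controls a whole episode \citep{BCS}.

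Our model of communication is that of \citet{Gro} and \citet{Mil}; its unverifiable counterpart is cheap talk \citep{CS}. \citet{TZ} and \citet{AKZ} study when verifiability can replace commitment in one-shot persuasion. The use of stochastic or payoff-irrelevant evidence comes from that literature. Both papers deter deviations by skeptical beliefs, which requires every statement to have a worst-case type \citep[see also][]{HKP}. We have no such property, and our sender's information and preferences over actions are themselves determined in equilibrium. \citet{LRS} study a sender who can tamper with a report with an exogenous probability.

\section{The Equilibrium: Declared Hallucination}\label{sec:eq}

Nothing in this section depends on assumptions about the prior.

\paragraph{Preliminaries: ledgers.}
The \emph{ledger} $\lambda_k$ is the sequence of trajectories of episodes $1,\dots,k-1$. Let $\Lambda_k$ be the finite set of such sequences whose likelihood has positive prior expectation. As in \citet{SS}, the \emph{canonical posterior} given $\lambda$ is the prior reweighted by the likelihood of the states and rewards in $\lambda$.

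All choices in the game depend on $\mst$ only through the ledger. So, under any strategies, $\mst$ has the canonical posterior given $\lambda_k$. This remains true if we also condition on the lottery numbers, statements and policies up to episode $k$.

Write $V_\lambda(\pi)=\E[V_{\mst}(\pi)\mid\lambda]$ and $V^*_\lambda=\max_{\pi\in\Pi}V_\lambda(\pi)$. A maximizer is called \emph{greedy} for $\lambda$. Given $\lambda_k$, the expected regret in episode $k$ is $\ell(\lambda_k)+b_k$, where
\[
\ell(\lambda)=\E[\OPT(\mst)\mid\lambda]-V^*_\lambda,
\qquad
b_k=V^*_{\lambda_k}-\E[V_{\lambda_k}(\pi_k)\mid\lambda_k].
\]
Both terms are nonnegative. We call $b_k$ the \emph{sacrifice}. Under any strategies, $\ell(\lambda_k)$ is a supermartingale, being a martingale minus a maximum of martingales.

\paragraph{Preliminaries: statements.}
The lottery number $u_k$ is uniform on $[0,1)$ and independent of $\mst$ and the past. A \emph{statement} is a nonempty Borel set $M\subset\Lambda_k\times[0,1)$. It is \emph{true} if $(\lambda_k,u_k)\in M$. The principal may make any true statement from a given \emph{language} $\mathcal L_k$.

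Let $\mathcal D_k$ be the family of projections of these statements onto $\Lambda_k$. Its members are called \emph{pools}. For a pool $D$ and a possibly empty interval $I\subset[0,1)$, write $[D\text{ or }I]$ for the statement ``$\lambda_k\in D$ or $u_k\in I$.''

\begin{definition}
A language is \emph{admissible} if, for every $k$, each singleton $\{\lambda\}\subset\Lambda_k$ is a pool, and $[D\text{ or }I]\in\mathcal L_k$ for every pool $D$ and interval $I$.
\end{definition}

The main example is the unrestricted language of all Borel sets. In another example, the principal displays any selection of records, with a seal saying that they are genuine unless $u_k\in I$. She chooses $I$, which may be empty, and the agent sees it.

\begin{definition}
A \emph{perfect Bayesian equilibrium} consists of strategies and beliefs with three properties.
\begin{itemize}
\item[(E1)] The principal's strategy is optimal after each of her private histories.
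\item[(E2)] After any statement $M\in\mathcal L_k$, agent $k$'s belief is a distribution on $M$. It follows Bayes' rule if $M$ is made with positive probability.
\item[(E3)] He plays only policies $\pi\in\Pi$ that maximize the expectation of $V_\lambda(\pi)$ under this belief.
\end{itemize}
\end{definition}

Since (E3) ranges over all history-dependent policies, an agent never wants to revise his plan after observations to which he gave positive probability.

\paragraph{Key ideas.}
Suppose that an agent who hears ``$\lambda_k\in D$'' strictly prefers a policy $\pi$. Then he still prefers $\pi$ after hearing $[D\text{ or }I]$, provided that $I$ is short. A principal whose lottery number falls in $I$ can thus obtain $\pi$ whatever her data. If every Markovian policy has such slack, lottery winners can dictate any of them. The slack depends on the principal's behavior, and her behavior depends on the chance of winning, so we solve for the two together.

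\paragraph{Specification: an auxiliary problem.}
Fix winning probabilities $y_k\in[0,\frac12]$ and responses $\sigma_{k,D}\in\Delta(\Pi)$, for all $k$ and $D\in\mathcal D_k$. Consider the following decision problem for the principal. In episode $k$, she may choose any pool $D\ni\lambda_k$, and then $\pi_k\sim\sigma_{k,D}$. If $u_k<y_k$, she \emph{wins} and may instead dictate any $\pi_k\in\Pim$.

Let $W_k(\lambda)$ be her minimal expected regret in episodes $k,\dots,K$ given $\lambda_k=\lambda$. Let $Q_k(\lambda,\pi)$ be the same quantity when $\pi_k=\pi$ is imposed, extended linearly to mixtures of policies. By backward induction, both are continuous in $(\sigma,y)$.

A strategy $s$ specifies a distribution over the available options for each episode, ledger and outcome of the lottery (win or lose). Given $(s,\sigma,y)$, let $w_{k,D}(\lambda)$ be the probability that $\lambda_k=\lambda$ and she chooses pool $D$. Define
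\begin{align*}
\loss_{k,D}(\pi)&=\textstyle\sum_\lambda w_{k,D}(\lambda)\,\big(V_\lambda^*-V_\lambda(\pi)\big),\\
\slack_{k,D}(\pi)&=\min_{\pi'\in\Pi\setminus\{\pi\}}\loss_{k,D}(\pi')-\min_{\pi'\in\Pi}\loss_{k,D}(\pi').
\end{align*}
The slack is nonnegative. It is positive exactly when $\pi$ is the unique minimizer of the loss.

Call a ledger $\lambda$ \emph{settled} if it has a unique greedy policy $\pi$, and $V_\lambda(\pi)-V_\lambda(\pi')\ge K\ell(\lambda)$ for all $\pi'\ne\pi$. Settled ledgers will be used only in Section~\ref{sec:grid}.

\begin{lemma}[Fixed point]\label{lem:fix}
There exist $s,\sigma,y$ and beliefs $\beta_{k,D}\in\Delta(D)$ such that:
\begin{itemize}
\item[(a)] $s$ is optimal from every episode, ledger and lottery outcome, and it chooses $\{\lambda\}$ at each settled $\lambda$;
\item[(b)] $\beta_{k,D}$ is proportional to $w_{k,D}$ whenever $w_{k,D}\neq0$;
\item[(c)] $\sigma_{k,D}$ is supported on maximizers of $\sum_\lambda\beta_{k,D}(\lambda)V_\lambda(\cdot)$;
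\item[(d)] $y_k=\frac1H\min_{\pi\in\Pim}\sum_{D\in\mathcal D_k}\slack_{k,D}(\pi)$.
\end{itemize}
\end{lemma}

\begin{proof}
The tuples $(s,\beta,\sigma,y)$ form a compact convex set of finite dimension. Map each tuple to the set of all $(s',\beta',\sigma',y')$ that satisfy the following.
\begin{itemize}
\item The strategy $s'$ chooses $\{\lambda\}$ at each settled $\lambda$. Elsewhere it uses only available options that minimize $Q_k(\lambda,\cdot)$.
\item $\beta'_{k,D}(\lambda)\sum_{\lambda'}w_{k,D}(\lambda')=w_{k,D}(\lambda)$ for all $\lambda\in D$.
\item $\sigma'_{k,D}$ is a best response to $\beta_{k,D}$.
\item $y'_k$ is the right-hand side of (d).
\end{itemize}
In each pool at most one policy has positive slack, and that slack is at most $H\sum_\lambda w_{k,D}(\lambda)$. Since $|\Pim|\ge2$, we get $y_k'\le\frac12$. The images are nonempty and convex. The graph is closed because $Q$ and $w$ are continuous. So Kakutani's theorem gives a fixed point.

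It remains to check that the choice at a settled $\lambda$ is optimal. By (c), the response to any singleton is greedy. Let $\pi$ be the greedy policy for $\lambda$. Choosing singletons from now on shows that $Q_k(\lambda,\pi)\le K\ell(\lambda)$, because $\ell$ is a supermartingale. Any other policy has $Q_k(\lambda,\pi')\ge V_\lambda(\pi)-V_\lambda(\pi')\ge K\ell(\lambda)$.
\end{proof}

\begin{proposition}\label{prop:eq}
For any admissible language and any tuple from Lemma~\ref{lem:fix}, the game has a perfect Bayesian equilibrium with the same joint distribution of $\mst$, ledgers and policies.
\end{proposition}

\begin{proof}
Fix $k$ and drop it from the notation. For each $\pi\in\Pim$, partition $[0,y)$ into intervals $I_D$, one for each pool with $\slack_D(\pi)>0$, so that $|I_D|\le\slack_D(\pi)/H$. This is possible by (d), and no pool is used for two policies. Set $I_D=\emptyset$ for the remaining pools. Let $M_D=[D\text{ or }I_D]$. These statements are distinct, because they differ on $\{u\ge y\}$.

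The agent answers $M_D$ with $\sigma_D$. He answers any other statement with $\sigma_{D'}$, where $D'$ is its projection. If $I_D\neq\emptyset$, then by (b) and (c) the response $\sigma_D$ is the point mass on the policy that has positive slack.

The principal follows $s$. To choose pool $D$, she states $M_D$. To dictate $\pi$, she states $M_D$ for the interval $I_D\ni u$ in the partition that belongs to $\pi$.

\emph{The principal's incentives.} She can realize every option of the auxiliary problem by a true statement. Conversely, a true statement either yields $\sigma_D$ for some pool $D\ni\lambda$, or is some $M_D$ with $u\in I_D$. In the second case she has won and obtains a Markovian policy. So her options are exactly those of the auxiliary problem. Her past statements and lottery numbers do not affect the future, so (E1) follows from (a).

\emph{The agent's incentives.} Suppose $M_D$ is stated with positive probability. Then $w_D\ne0$. The Bayesian belief about the ledger is proportional to $w_D+w'$, where $w'$ comes from dictating winners and has total mass at most $|I_D|$. If $I_D=\emptyset$, this belief is $\beta_D$. Otherwise, let $\pi$ be the response. Adding $w'$ changes the difference between any two losses by at most $H|I_D|\le\slack_D(\pi)$, so $\pi$ remains a best response.

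Every remaining statement is answered with $\sigma_D$, where $D$ is its projection. (If $M_D$ has probability zero, then $w_D=0$ and so $I_D=\emptyset$.) After such a statement, let the belief be any distribution on it whose ledger marginal is $\beta_D$. Then (E2) and (E3) hold.
\end{proof}

\paragraph{Comparison to prior work.}
Spending the slack from exploitation on a small probability of exploration goes back to \citet{KMP} and \citet{MSS}, and it underlies Hidden Hallucination. In those algorithms the designer dictates when the principal exploits and what she explores. Here she decides both for herself. Only the chance that she is \emph{able} to mislead is certified, and it is declared in the statement.

\section{Analysis: Regular Priors}\label{sec:analysis}

\begin{definition}\label{def:regular}
A prior is \emph{regular} if it satisfies three conditions.
\begin{itemize}
\item[(i)] The mean rewards $r_{\mst}(z)$ are mutually independent, and jointly independent of the initial and transition probabilities.
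\item[(ii)] Their supports have a common minimum $r_-$ and a common maximum $r_+>r_-$. At stages $h<H$, we have $r_{\mst}(z)<1$ almost surely.
\item[(iii)] For some $\kappa,\qmix>0$, with probability at least $\qmix$ the model is \emph{$\kappa$-mixing}: all initial and transition probabilities are at least $\kappa$.
\end{itemize}
\end{definition}

Condition (i) is the reward-independence of \citet{SS}. Condition (iii) does not make exploration easy: the prior may put almost all of its mass on deterministic MDPs.

\begin{theorem}\label{thm:main}
For every regular prior there is a constant $C$ with the following property. For every $K$ and every admissible language, there is a perfect Bayesian equilibrium with
\[
\REG(K)\le C\cdot R^*(K).
\]
\end{theorem}

For the rest of this section and the next, fix a tuple from Lemma~\ref{lem:fix}. By Proposition~\ref{prop:eq}, it suffices to bound regret in the auxiliary problem.

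The proof has three steps. The winning probability is substantial if the sacrifice is small and every Markovian policy is clearly best for some ledgers (Section~\ref{sec:single}). The sacrifice cannot stay large in too many episodes (Section~\ref{sec:harm}). Finally, a bounded number of episodes with small sacrifice produce the required ledgers (Section~\ref{sec:adv}). Only the last step uses regularity.

\subsection{Analysis for a Single Episode}\label{sec:single}

Fix $\gamma>0$, to be specified in \eqref{eq:const}. A ledger $\lambda$ is an \emph{advocate} of $\pi$ if $V_\lambda(\pi)\ge V_\lambda(\pi')+\gamma$ for all $\pi'\in\Pi\setminus\{\pi\}$.

\begin{lemma}\label{lem:slack}
In every episode $k$,
\begin{align}
Hy_k&\ge\tfrac\gamma2\,\min_{\pi\in\Pim}\Pr[\lambda_k\text{ is an advocate of }\pi]-\E[b_k],\label{eq:slack1}\\
Hy_k&\ge\gamma\,\min_{\pi\in\Pim}\Pr[\lambda_k\text{ is a settled advocate of }\pi].\label{eq:slack2}
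\end{align}
\end{lemma}

\begin{proof}
Fix $\pi\in\Pim$. In each pool, the loss of any $\pi'\ne\pi$ is at least $\gamma$ times the weight of the advocates of $\pi$ in that pool. At every ledger the principal chooses some pool with probability at least $1-y_k\ge\frac12$. Hence
\[
\sum_D\min_{\pi'\neq\pi}\loss_{k,D}(\pi')\ge\tfrac\gamma2\Pr[\lambda_k\text{ is an advocate of }\pi].
\]
Each response $\sigma_{k,D}$ minimizes the loss, so $\sum_D\min_{\pi'}\loss_{k,D}(\pi')\le\E[b_k]$. Subtracting gives \eqref{eq:slack1}.

For \eqref{eq:slack2}, note that at a settled advocate $\lambda$ of $\pi$ she always chooses $\{\lambda\}$. Thus $\slack_{k,\{\lambda\}}(\pi)\ge\gamma\Pr[\lambda_k=\lambda]$.
\end{proof}

\subsection{Sacrifice Cannot Last}\label{sec:harm}

Fix a threshold $y_0>0$ and an RL algorithm $\alg$. Call episode $k$ \emph{closed} if $y_k<y_0$, and \emph{open} otherwise. The set of closed episodes is deterministic. Number them backwards as $k_B<\dots<k_1$, so that exactly $t$ closed episodes remain at the start of episode $k_t$. Define the martingale
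\[
G_k=\E[R_{\mst}(\alg)\mid\lambda_k]\,/\,y_0 .
\]

\begin{lemma}[Fallback]\label{lem:fallback}
If $t$ of the episodes $k,\dots,K$ are closed, then $W_k(\lambda_k)\le t\,\ell(\lambda_k)+G_k$. In particular,
\begin{equation}\label{eq:total}
\REG(K)\le HB+G_1 .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\lambda_k$ and consider the following strategy. Start a fresh copy of $\alg$, and let $\rho_j$ be the policy that it is waiting to try at the start of episode $j$. If $j$ is open and $u_j<y_0$, dictate $\rho_j$ and pass the trajectory to $\alg$. Otherwise choose the pool $\{\lambda_j\}$, which yields a greedy policy.

Each closed episode $j$ costs $\E[\ell(\lambda_j)]\le\ell(\lambda_k)$. In an open episode $j$, the policy played is either $\rho_j$ or greedy, so its posterior value is at least that of $\rho_j$. The episode therefore costs at most
\[
\E[\OPT(\mst)-V_{\mst}(\rho_j)]=y_0^{-1}\,\E\big[\mathbf 1\{u_j<y_0\}\,(\OPT(\mst)-V_{\mst}(\rho_j))\big].
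\]
Summed over open $j$, this is $y_0^{-1}$ times the expected regret of $\alg$ in a run of at most $K$ episodes. That is at most $G_k$.
\end{proof}

The next lemma is the main tool. The principal accepts a sacrifice only if it lowers her average regret in the closed episodes that remain. This average lies in $[0,H]$, so it cannot fall indefinitely.

\begin{lemma}[Bounded sacrifice]\label{lem:harmonic}
For all integers $1\le m\le n\le B$,
\[
\E\left[\sum_{t=m+1}^{n}\frac{b_{k_t}}{t-1}\ \middle|\ \lambda_{k_n}\right]\le H+\frac{G_{k_n}}m .
\]
\end{lemma}

\begin{proof}
Let $Z_t$ be the expected regret in episodes $k_t,\dots,k_1$ given $\lambda_{k_t}$. Then $0\le Z_t\le tH$. Her strategy is optimal and regret in open episodes is nonnegative, so Lemma~\ref{lem:fallback} gives $Z_t\le t\,\ell(\lambda_{k_t})+G_{k_t}$. For $t\ge2$ it follows that
\[
b_{k_t}=Z_t-\ell(\lambda_{k_t})-\E[Z_{t-1}\mid\lambda_{k_t}]
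\le\frac{t-1}{t}Z_t+\frac{G_{k_t}}t-\E[Z_{t-1}\mid\lambda_{k_t}].
\]
Dividing by $t-1$,
\[
\frac{b_{k_t}}{t-1}\le\frac{Z_t}t-\E\left[\frac{Z_{t-1}}{t-1}\ \middle|\ \lambda_{k_t}\right]+\frac{G_{k_t}}{t(t-1)} .
\]
Take expectations given $\lambda_{k_n}$ and sum over $t$. The first two terms telescope to at most $Z_n/n\le H$. The last terms sum to at most $G_{k_n}/m$, because $G$ is a martingale.
\end{proof}

We pair this lemma with an elementary bound. If numbers $c_t\ge0$ satisfy $c_t\ge c$ for all but at most $J$ indices $t\le B$, then
\begin{equation}\label{eq:log}
\sum_{t=m+1}^B\frac{c_t}{t-1}\ \ge\ c\sum_{j=m+J}^{B-1}\frac1j\ \ge\ c\,\ln\frac{B}{m+J}.
\end{equation}

\subsection{The Emergence of Advocates}\label{sec:adv}

Give each triple $z$ a \emph{tape} of independent Bernoulli rewards with mean $r_{\mst}(z)$, whose $n$-th entry is read on the $n$-th visit. Let $\rh_z(n)$ be the posterior mean of $r_{\mst}(z)$ given the first $n$ entries. We choose the following constants, which depend only on the prior.
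\begin{itemize}
\item Choose $\alpha>0$ with $r_-+\alpha\le\E[r_{\mst}(z)]\le r_+-\alpha$ for all $z$, and let $\varepsilon=\alpha/(2H)$.
\item Choose $n_0$ so that, for all $z$, we have $\rh_z(n_0)\ge r_+-\varepsilon/2$ after $n_0$ ones, and $\rh_z(n_0)\le r_-+\varepsilon/2$ after $n_0$ zeros. This is possible because $\E[r^{n+1}]/\E[r^n]$ increases to $r_+$ for $r=r_{\mst}(z)$, and symmetrically for zeros.
\item Choose $\nu\in(0,\alpha]$ with $\Pr[\sup_n\rh_z(n)>1-\nu]\le\alpha^{n_0}/4$ for all $z$ at stages $h<H$. This is possible because, almost surely, each $\rh_z(n)$ is below $1$ and $\rh_z(n)\to r_{\mst}(z)<1$.
\end{itemize}
Now set
\begin{equation}\label{eq:const}
q=\qmix\Big(\frac{\alpha^{n_0}}4\Big)^{SAH},\quad
g=\frac{\alpha\kappa}6,\quad
\gamma=\frac{\alpha q(\kappa\nu)^H}8,\quad
T(N)=\Big\lceil\frac{12\,SAHN}\kappa+\frac{18\ln(1/q)}{\kappa^2}\Big\rceil .
\end{equation}
For $\pi\in\Pim$, the triples $(x,\pi(x,h),h)$ are called \emph{$\pi$-triples}. A ledger is \emph{$(\pi,N)$-saturated} if it contains at least $N$ visits to every $\pi$-triple. Once the ledger is saturated, it stays so.

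\begin{lemma}[Advocates]\label{lem:adv}
Fix $\pi\in\Pim$ and $N\ge n_0$. With probability at least $q/2$, both of the following hold.
\begin{itemize}
\item[(a)] Every $(\pi,N)$-saturated ledger $\lambda_k$ is an advocate of $\pi$.
\item[(b)] There are at most $T(N)$ episodes $k$ in which $b_k<g$ and $\lambda_k$ is not $(\pi,N)$-saturated.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app}. It considers mixing models in which the $\pi$-triples pay well and all other triples pay badly. In such a model, an episode that makes no progress repeats an action that is known to be bad, and this is a sacrifice.

\subsection{Full Proof of Theorem~\ref{thm:main}}

Let $\delta=\min\{\gamma q/16,\ gq/8\}$, $y_0=\delta/H$ and $T=T(n_0)$.

We claim that at most $2T$ closed episodes have $\E[b_k]\le\delta$. Suppose there are $2T+1$ of them, and let $k$ be the last of these. The expected number of them with sacrifice at least $g$ is at most $(2T+1)\,q/8$. By Markov's inequality, except with probability $q/4$, at least $T+1$ of them have sacrifice below $g$.

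Fix any $\pi\in\Pim$. With probability at least $q/4$, this happens together with the event of Lemma~\ref{lem:adv} for $N=n_0$. Then $\lambda_k$ is saturated by part (b), and so it is an advocate of $\pi$ by part (a). Now \eqref{eq:slack1} gives $Hy_k\ge\gamma q/8-\delta\ge\delta$. So episode $k$ is open, a contradiction. This proves the claim.

Let $\alg$ attain $R^*(K)$. Note that $R^*(K)\ge R^*(1)>0$. Indeed, for any Markovian policy, with positive probability the model is mixing and the policy's last action in state $1$ is not the best one.

Set $m=\lceil R^*(K)/\delta\rceil$, so that $\E[G_k]\le Hm$ for all $k$. If $B>m$, then Lemma~\ref{lem:harmonic}, the claim and \eqref{eq:log} give
\[
\delta\,\ln\frac B{m+2T}\le\sum_{t=m+1}^B\frac{\E[b_{k_t}]}{t-1}\le2H .
\]
In either case $B\le(m+2T)\,e^{2H/\delta}$. By \eqref{eq:total},
\[
\REG(K)\le 2H\,e^{2H/\delta}\,\big(R^*(K)/\delta+2T+1\big).
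\]
The theorem follows with $C=2He^{2H/\delta}\big(1/\delta+(2T+1)/R^*(1)\big)$. \qed

\section{Extension: A Singly Exponential Constant}\label{sec:grid}

Since $\delta$ is exponentially small, the factor $e^{2H/\delta}$ is doubly exponential. It arises from the term $\E[b_k]$ in \eqref{eq:slack1}: a rare sacrifice can use up the slack that rare advocates supply. Settled advocates are immune to this, and they appear quickly when mean rewards are discrete.

\begin{theorem}\label{thm:grid}
Consider a regular prior under which each mean reward lies in $\{\frac1L,\dots,\frac{L-1}L\}$ and takes each of the values $r_-,r_+$ with probability at least $1/L$. For every $K$ and every admissible language, there is a perfect Bayesian equilibrium with
\[
\REG(K)\le\exp\!\Big(\mathrm{poly}\big(S,A,H,L,\tfrac1\kappa,\log\tfrac1{\qmix}\big)\Big)\cdot\big(\Rwc(K)+\log 2K\big).
\]
\end{theorem}

\begin{remark}
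If the initial and next-state distributions are independent and uniform on the simplex, one can take $\kappa=1/(2S)$ and $\qmix=2^{-S^2AH}$. The bound is then $e^{\mathrm{poly}(SAHL)}\cdot\tilde O(\sqrt K)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
We may take $\alpha=\nu=1/L^2$. After $n$ ones,
\[
r_+-\rh_z(n)\le L\max_{0\le r\le r_+}(r_+-r)(r/r_+)^n\le L/n,
\]
and symmetrically after $n$ zeros. So we may take $n_0=\lceil2L/\varepsilon\rceil$. Then $1/g$, $\ln(1/q)$ and $\ln(1/\gamma)$ are polynomial in the stated parameters.

\emph{Step 1: saturated ledgers are settled.} Let $\zeta=\gamma/(HK)$ and
\[
N=\max\big\{n_0,\ \lceil2L^2\ln(4SAH/(q\zeta))\rceil\big\}.
\]
Fix $z$. Let $\theta_n$ be the posterior probability that $r_{\mst}(z)=r_+$ given $n$ tape entries. Then
\[
(1-\theta_n)/L\le r_+-\rh_z(n)\le1-\theta_n .
\]
Since $\varepsilon L\le\frac12$, the relation $\zeta<r_+-\rh_z(n)\le\varepsilon$ implies $\min\{\theta_n,1-\theta_n\}>\zeta$.

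This minimum is a nonnegative supermartingale. Its mean at time $N$ is the Bayes error of testing $r_{\mst}(z)=r_+$ against $r_{\mst}(z)\le r_+-1/L$. By Hoeffding's inequality, that error is at most $e^{-N/(2L^2)}$. By the maximal inequality and a union bound, except with probability $q/4$, there are no $z$ and $n\ge N$ with $\zeta<r_+-\rh_z(n)\le\varepsilon$.

Fix $\pi\in\Pim$. Let $\mathcal F_\pi$ be the event constructed in the proof of Lemma~\ref{lem:adv}, with this exception removed. Then $\Pr[\mathcal F_\pi]\ge q/4$. On that event every $\pi$-triple has $\rh_z(n)\ge r_+-\varepsilon$ for $n\ge n_0$, by \eqref{eq:high}. Hence it has $\rh_z(n)\ge r_+-\zeta$ for $n\ge N$. So, on $\mathcal F_\pi$, every $(\pi,N)$-saturated ledger $\lambda$ is an advocate of $\pi$ and satisfies
\[
\ell(\lambda)\le Hr_+-V_\lambda(\pi)\le H\zeta=\gamma/K .
\]
Such a ledger is settled.

\emph{Step 2: a tail bound for the sacrifice.} Let $y_0=\gamma q/(8H)$, let $\alg$ attain $\Rwc(K)$, and let $m=\lceil\Rwc(K)/(Hy_0)\rceil$. Then $G_k\le Hm$ always. Assume $B>m$, since otherwise the bound on $B$ in Step 3 is trivial. Put $\xi_t=b_{k_t}/(t-1)$ and $X=\sum_{t=m+1}^B\xi_t$.

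Each $\xi_t$ is determined by $\lambda_{k_t}$. Lemma~\ref{lem:harmonic} gives $\E[\sum_{t=m+1}^n\xi_t\mid\lambda_{k_n}]\le2H$ for every $n$. We now use a standard moment argument \citep{Gar}. We have
\[
X^j\le j!\sum_{t_1\ge\dots\ge t_j}\xi_{t_1}\cdots\xi_{t_j}.
\]
Sum out $t_j$ conditionally on $\lambda_{k_{t_{j-1}}}$, and repeat. This gives $\E[X^j]\le j!\,(2H)^j$, and hence $\E[e^{X/(4H)}]\le2$.

\emph{Step 3: few episodes are closed.} Episode $k_1$ is closed. So, by \eqref{eq:slack2}, there is a $\pi\in\Pim$ such that $\lambda_{k_1}$ is a settled advocate of $\pi$ with probability less than $q/8$. By Step 1, with probability at least $q/8$ the event $\mathcal F_\pi$ occurs and $\lambda_{k_1}$ is not $(\pi,N)$-saturated.

In that case no earlier ledger is saturated either. By Lemma~\ref{lem:adv}(b), all but $T(N)$ closed episodes have sacrifice at least $g$. Then \eqref{eq:log} gives $X\ge g\ln\frac B{m+T(N)}$. Comparing with Step 2,
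\[
\frac q8\left(\frac B{m+T(N)}\right)^{g/(4H)}\le2,
\qquad\text{that is,}\qquad
B\le(m+T(N))\,(16/q)^{4H/g}.
\]
Finally, $m\le1+8\Rwc(K)/(\gamma q)$, and $T(N)$ is at most a polynomial times $\log2K$. The theorem follows from \eqref{eq:total}.
\end{proof}

\section{Regret without Verifiability}\label{sec:cheap}

Now let the principal send any message after any history, from an arbitrary message space. She is then free to fabricate ledgers, as in Hidden Hallucination, but she cannot commit to doing so rarely.

\begin{theorem}\label{thm:cheap}
There is a regular prior with $S=H=1$ and $A=2$ such that, for every $K$, every Nash equilibrium of the game with unverifiable messages has $\REG(K)\ge K/17$.
\end{theorem}

\begin{proof}
Let the two mean rewards $\mu_1,\mu_2$ be independent. Let $\mu_1$ equal $0,\frac12,1$ with probabilities $0.01,\,0.98,\,0.01$. Let $\mu_2$ equal $1$ with probability $\frac14$, and $0$ otherwise. This prior is regular.

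Fix an equilibrium. Let $p_k(M)$ be the probability that agent $k$ plays action $2$ after message $M$, and let $P_k=\sup_Mp_k(M)$. Since $\E[\mu_1]>\E[\mu_2]$, each agent strictly prefers action $1$ with positive probability. So in every episode some message has $p_k(M)=0$.

If action $2$ is never played, regret is at least $0.98K/8$. Otherwise, let $t$ be the first episode in which it is played with positive probability. Then $P_t>0$, and $\mu_2$ is independent of the pair $(\mu_1,M_t)$, where $M_t$ is the message in episode $t$. Agent $t$ could always play action $1$, so
\begin{equation}\label{eq:obey}
\E\big[p_t(M_t)\,(\tfrac14-\mu_1)\big]\ge0 .
\end{equation}
With at most one sample, the posterior mean of $\mu_1$ is at least $0.49$. Hence $t\ge3$. Let $\mathcal G$ be the event that $\lambda_t$ contains both a zero and a one. Then $\Pr[\mathcal G]\ge0.49$, and on $\mathcal G$ the principal knows that $\mu_1=\frac12$.

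On $\mathcal G$, measure her payoff relative to having action $1$ played forever. If action $2$ is first played in episode $k$, the supremum of her expected gain is
\[
\Delta_k=-\tfrac14+\tfrac18\textstyle\sum_{j>k}P_j .
\]
Note that $\Delta_j<\Delta_t$ whenever $j>t$ and $P_j>0$.

Suppose $\Delta_t>0$. Let $U$ be the supremum of her gain if action $2$ is not played in episode $t$. Then $U\le\max\big(\{0\}\cup\{\Delta_j:j>t,\ P_j>0\}\big)<\Delta_t$. The value of sending $M$ in episode $t$ is $p_t(M)\Delta_t+(1-p_t(M))U$, which is strictly increasing in $p_t(M)$. So $p_t(M_t)=P_t$ almost surely on $\mathcal G$. The left-hand side of \eqref{eq:obey} is then at most $P_t\,(0.01-0.49)/4<0$, a contradiction.

Hence $\Delta_t\le0$, and no strategy has a positive expected gain on $\mathcal G$. Given $\mathcal G$, the expected sum of mean rewards is at most $K/2$, whereas $\E[\OPT(\mst)\mid\mathcal G]=\frac58$. Thus $\REG(K)\ge0.49K/8>K/17$.
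\end{proof}

\section{Conclusions and Open Questions}

Incentivized exploration does not require agents to believe that the platform runs a particular algorithm. If its statements can be checked, then a platform that freely pursues welfare, and agents who freely revise their plans, can learn at the optimal rate in equilibrium. If its statements cannot be checked, learning can fail in every equilibrium.

The most concrete open question is whether the constant can be made polynomial in $S$, $A$ and $H$. A second is whether the lottery can be replaced by the noise already present in the data. A third concerns other environments, such as MDPs known to be deterministic, correlated rewards, or partial observations. Sections~\ref{sec:eq}, \ref{sec:single} and~\ref{sec:harm} make no use of the structure of the prior, so the missing piece is an analogue of Lemma~\ref{lem:adv}.

\begin{thebibliography}{99}\small
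\bibitem[Ali et~al.(2024)]{AKZ} S.~N. Ali, A.~Kleiner and K.~Zhang. From design to disclosure. arXiv:2411.03608, 2024 (revised 2026).
\bibitem[Banihashem et~al.(2023)]{BHSS} K.~Banihashem, M.~Hajiaghayi, S.~Shin and A.~Slivkins. Bandit social learning under myopic behavior. \emph{NeurIPS}, 2023.
\bibitem[Banihashem et~al.(2026)]{BCS} K.~Banihashem, N.~Collina and A.~Slivkins. Bandit social learning with exploration episodes. arXiv:2602.05835, 2026.
\bibitem[Chakarov et~al.(2026)]{CCS} D.~Chakarov, L.~Cohen and N.~Srebro. On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300, 2026.
\bibitem[Che and H\"orner(2018)]{CH} Y.-K. Che and J.~H\"orner. Recommender systems as mechanisms for social learning. \emph{Quarterly Journal of Economics}, 2018.
\bibitem[Crawford and Sobel(1982)]{CS} V.~Crawford and J.~Sobel. Strategic information transmission. \emph{Econometrica}, 1982.
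\bibitem[Garsia(1973)]{Gar} A.~Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem[Gossner(2011)]{Gos} O.~Gossner. Simple bounds on the value of a reputation. \emph{Econometrica}, 2011.
\bibitem[Grossman(1981)]{Gro} S.~Grossman. The informational role of warranties and private disclosure about product quality. \emph{Journal of Law and Economics}, 1981.
\bibitem[Hagenbach et~al.(2014)]{HKP} J.~Hagenbach, F.~Koessler and E.~Perez-Richet. Certifiable pre-play communication: Full disclosure. \emph{Econometrica}, 2014.
\bibitem[Hu et~al.(2022)]{HNSW} X.~Hu, D.~Ngo, A.~Slivkins and Z.~S. Wu. Incentivizing combinatorial bandit exploration. \emph{NeurIPS}, 2022.
\bibitem[Immorlica et~al.(2020)]{IMSW} N.~Immorlica, J.~Mao, A.~Slivkins and Z.~S. Wu. Incentivizing exploration with selective data disclosure. \emph{ACM EC}, 2020.
\bibitem[Kremer et~al.(2014)]{KMP} I.~Kremer, Y.~Mansour and M.~Perry. Implementing the ``wisdom of the crowd.'' \emph{Journal of Political Economy}, 2014.
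\bibitem[Lipnowski et~al.(2022)]{LRS} E.~Lipnowski, D.~Ravid and D.~Shishkin. Persuasion via weak institutions. \emph{Journal of Political Economy}, 2022.
\bibitem[Mansour et~al.(2020)]{MSS} Y.~Mansour, A.~Slivkins and V.~Syrgkanis. Bayesian incentive-compatible bandit exploration. \emph{Operations Research}, 2020.
\bibitem[Milgrom(1981)]{Mil} P.~Milgrom. Good news and bad news: Representation theorems and applications. \emph{Bell Journal of Economics}, 1981.
\bibitem[Ramalingam et~al.(2026)]{RBR} R.~Ramalingam, O.~Bastani and A.~Roth. Prior-agnostic incentive-compatible exploration. arXiv:2602.20465, 2026.
\bibitem[Sellke(2023)]{Sel} M.~Sellke. Incentivizing exploration with linear contexts and combinatorial actions. \emph{ICML}, 2023.
\bibitem[Sellke and Slivkins(2023)]{SeS} M.~Sellke and A.~Slivkins. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. \emph{Operations Research}, 2023.
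\bibitem[Simchowitz and Slivkins(2021)]{SS} M.~Simchowitz and A.~Slivkins. Exploration and incentives in reinforcement learning. arXiv:2103.00360, 2021 (revised 2023).
\bibitem[Titova and Zhang(2025)]{TZ} M.~Titova and K.~Zhang. Persuasion with verifiable information. arXiv:2510.08251, 2025.
\bibitem[Zhang et~al.(2024)]{ZCLD} Z.~Zhang, Y.~Chen, J.~D. Lee and S.~S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:adv}}\label{app}

We first record a consequence of reward-independence. Under any canonical posterior, the mean rewards remain independent of each other and of the transitions. An episode visits each triple at most once. So, given the ledger and the observations made so far in the episode, the expected reward at triple $z$ is $\rh_z(n_z)$, where $n_z$ is the number of visits to $z$ in the ledger. Values and continuation values are therefore expected sums of these numbers, each of which lies in $[r_-,r_+]$.

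\paragraph{A favorable event.}
Call a triple $z$ \emph{high} if
\begin{equation}\label{eq:high}
\rh_z(n)\ge r_-+\alpha\ \text{ for all }n,\qquad \rh_z(n)\ge r_+-\varepsilon\ \text{ for all }n\ge n_0,
\end{equation}
and, when its stage is below $H$, also $\rh_z(n)\le1-\nu$ for all $n$. Call it \emph{low} if
\[
\rh_z(n)\le r_+-\alpha\ \text{ for all }n,\qquad \rh_z(n)\le r_-+\varepsilon\ \text{ for all }n\ge n_0 .
\]

By Jensen's inequality, the first $n_0$ entries of a tape are all ones with probability at least $\alpha^{n_0}$. Along these entries $\rh_z(n)$ is nondecreasing. It starts at $r_-+\alpha$ or above and ends at $r_+-\varepsilon/2$ or above. From then on, the nonnegative martingale $r_+-\rh_z(n)$ stays at most $\varepsilon$ with probability at least $\frac12$. Since $r_+-\varepsilon\ge r_-+\alpha$, condition \eqref{eq:high} has probability at least $\alpha^{n_0}/2$. By the choice of $\nu$, the triple is high with probability at least $\alpha^{n_0}/4$. Symmetrically, it is low with probability at least $\alpha^{n_0}/2$.

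Let $\mathcal E$ be the event that $\mst$ is $\kappa$-mixing, all $\pi$-triples are high, and all other triples are low. By independence, $\Pr[\mathcal E]\ge q$. Write $\Pr'=\Pr[\,\cdot\mid\mathcal E]$, with expectation $\E'$. We show that each of (a) and (b) fails with $\Pr'$-probability at most $\frac14$. The event promised by the lemma is then the part of $\mathcal E$ on which both hold.

\paragraph{Part (a).}
Stop at the first $k$, if any, with $\Pr[\mathcal E\mid\lambda_k]<q/4$. The probability that we stop and $\mathcal E$ occurs is at most $q/4$. So, with $\Pr'$-probability at least $\frac34$, every ledger $\lambda_k$ gives posterior probability at least $q/4$ to $\kappa$-mixing models.

Consider such a ledger $\lambda$, and suppose it is $(\pi,N)$-saturated. Run $\pi$ under its posterior. Every sequence of states has probability at least $(q/4)\kappa^H$. At each stage below $H$, each reward value has conditional probability at least $\nu$. So every sequence of observations has probability at least $(q/4)(\kappa\nu)^H$.

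Let $\pi'\in\Pi\setminus\{\pi\}$, and couple the runs of $\pi$ and $\pi'$ until they first choose different actions. They do so with probability at least $(q/4)(\kappa\nu)^H$. Suppose it happens at stage $h$. From there, $\pi$ collects at least $(H-h+1)(r_+-\varepsilon)$ in expectation. Policy $\pi'$ plays a low triple, so it collects at most $r_+-\alpha+(H-h)r_+$. The difference is at least $\alpha-H\varepsilon=\alpha/2$. Hence $V_\lambda(\pi)-V_\lambda(\pi')\ge\gamma$.

\paragraph{Part (b).}
Let $v_k$ be the $\Pr'$-probability, given $\lambda_k$, that episode $k$ visits a triple that has fewer than $N$ visits in $\lambda_k$. At most $SAHN$ episodes do so, and hence $\E'[\sum_kv_k]\le SAHN$.

Let $d_k$ be the total variation distance between the laws of the $k$-th trajectory given $\lambda_k$ under $\Pr'$ and under $\Pr$. The relative entropy of $\Pr'$ with respect to $\Pr$ is at most $\ln(1/q)$. As in \citet{Gos}, the chain rule and Pinsker's inequality give $\E'[\sum_k2d_k^2]\le\ln(1/q)$.

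Call episode $k$ \emph{exceptional} if $v_k\ge\kappa/3$ or $d_k\ge\kappa/3$. Under $\Pr'$, the expected number of exceptional episodes is at most
\[
\frac{3SAHN}\kappa+\frac{9\ln(1/q)}{2\kappa^2}\le \frac{T(N)}4 .
\]
So, with $\Pr'$-probability at least $\frac34$, there are at most $T(N)$ of them.

It remains to show that $b_k\ge g$ whenever $\lambda_k$ has positive $\Pr'$-probability, is not $(\pi,N)$-saturated, and episode $k$ is not exceptional. Among the $\pi$-triples with fewer than $N$ visits, choose one, $(x,\pi(x,h),h)$, with the largest $h$. Let $F$ be the event that episode $k$ is in state $x$ at stage $h$ and plays a triple there that has at least $N$ visits. That triple is not a $\pi$-triple, so it is low.

The event $\mathcal E$ depends only on $\mst$ and the reward tapes, and it implies $\kappa$-mixing. So, under $\Pr'$ and given $\lambda_k$, the episode is in state $x$ at stage $h$ with probability at least $\kappa$. It follows that $\Pr'[F\mid\lambda_k]\ge\kappa-v_k$, and hence
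\[
\Pr[F\mid\lambda_k]\ge\kappa-v_k-d_k\ge\kappa/3 .
\]

Modify the agent's policy so that it switches to $\pi$ at stage $h$ whenever $F$ is about to occur. On that event, the original continuation value is at most $r_-+\varepsilon+(H-h)r_+$. All $\pi$-triples at later stages have at least $N\ge n_0$ visits, so the new continuation value is at least $r_-+\alpha+(H-h)(r_+-\varepsilon)$. The gain is at least $\alpha-H\varepsilon=\alpha/2$.

The modified policy belongs to $\Pi$, so its value is at most $V^*_{\lambda_k}$. Averaging over the agent's policy gives
\[
b_k\ge\frac\alpha2\,\Pr[F\mid\lambda_k]\ge\frac{\alpha\kappa}6=g .
\]
This completes the proof. \qed

\end{document}
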